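# On the number of rounds of lattice-free cuts needed to reach the mixed integer hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of rounds of cuts from a family of lattice-free sets that are needed to reach the mixed integer hull of a pointed rational polyhedron or a compact convex set, with $n$ integer variables and any number of continuous variables. For $n=2$, two rounds of Type 2 triangle cuts always suffice, and one round does not. The same holds for Type 3 triangles and for quadrilaterals. For every $n$, if a family approximates the $n$-row corner relaxation within a constant factor and converges finitely on each rational polytope, then it converges in a number of rounds that does not depend on the data. Up to unimodular transformations, such a bound is already attained by finitely many integral polyhedra together with sets described by at most $n-1$ real parameters. For $n\ge2$, no finite list of maximal lattice-free sets attains one.

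## 1 Introduction

We study mixed integer sets with $n$ integer variables $x$ and any number of continuous variables $s$,

$$(x,s)\in P,\qquad x\in\mathbb Z^n. \tag{1}$$

Here $P$ is a pointed rational polyhedron or a compact convex set, and we call it an *instance*. The convex hull of the solutions of (1) is denoted by $P_I$.

A *lattice-free set* is a full-dimensional closed convex subset of $\mathbb R^n$ with no integer point in its interior. For such a set $L$, and a nonempty family $\mathcal L$ of such sets, let

$$P_L:=\operatorname{cl}\operatorname{conv}\{(x,s)\in P: x\notin\operatorname{int}L\},\qquad \mathcal L(P):=\bigcap_{L\in\mathcal L}P_L .$$

Passing from $P$ to $\mathcal L(P)$ is one *round*. The *rank* of $P$ is the least number of rounds that produce $P_I$. We say that $\mathcal L$ has *finite rank* if every rational polytope has finite rank, and *bounded rank* if a single number bounds the ranks of all instances.

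Awate, Cornuéjols, Guenin and Tunçel [4] showed that one round of Type 2 triangle cuts approximates the two-row model well, but can leave a gap. Our goal is to find out how many rounds close such a gap completely, for arbitrary instances and in every dimension.

### 1.1 The strength of one round

Let $f\in\mathbb Q^n\setminus\mathbb Z^n$, and let $\Gamma=r^1,\dots,r^k$ be nonzero rational vectors that positively span $\mathbb R^n$. The *corner relaxation* is the instance $\{(x,s): x=f+\sum_j r^js_j,\ s\ge0\}$. We write $\mathrm R(f;\Gamma)$ for its mixed integer hull in the variables $s$.

If $f\in\operatorname{int}L$ and $\psi_L$ is the gauge of $L-f$, then $\sum_j\psi_L(r^j)s_j\ge1$ is the *intersection cut* of $L$ [5]. Let $\mathcal L(f;\Gamma)$ be the set of $s\ge 0$ satisfying all these cuts for $L\in\mathcal L$. Following [4, 6], put

$$\rho[\mathcal L,\mathrm R]:=\inf\{\alpha\ge1:\ \alpha\,\mathcal L(f;\Gamma)\subseteq \mathrm R(f;\Gamma)\text{ for all }f,\Gamma\}.$$

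Every lattice-free set lies in a maximal one. A maximal lattice-free set is a polyhedron with at most $2^n$ facets, each with an integer point in its relative interior. It is unimodularly equivalent to a *cylinder* $Q\times\mathbb R^{n-r}$, where $Q$ is a polytope and $r\le n$ [18]. For $n=2$ there are five families [16, 18]:

- the splits $\mathrm S$, which are the strips between consecutive lattice lines;
- the Type 1 triangles $\triangle_1$, which are equivalent to $\operatorname{conv}\{(0,0),(2,0),(0,2)\}$;
- the Type 2 triangles $\triangle_2$, which have a fractional vertex, one integer point inside each of its two edges, and at least two integer points on the third edge;
- the Type 3 triangles $\triangle_3$, which contain exactly three integer points, forming a unimodular triangle;
- the quadrilaterals $\square$, which contain exactly four integer points, forming a parallelogram of area 1.

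The value of $\rho$ is infinite for $\mathrm S$ [6] and for $\triangle_1$ [4]. For the other three families it lies between $1.125$ and $1.5$ [4]. For general $n$, let $\mathcal L_i$ be the family of lattice-free polyhedra with at most $i$ facets. Averkov, Basu and Paat [1] proved that $\rho[\mathcal L_i,\mathrm R]$ is finite when $i>2^{n-1}$, and that this threshold is best possible.

### 1.2 Several rounds

Splits do not have finite rank for $n\ge2$ [12]. In the two-row model the only obstruction comes from Type 1 triangles [15].

Let $\mathcal I$ consist of the inclusionwise maximal integral lattice-free polyhedra. Every integral lattice-free polyhedron lies in one of them, and up to unimodular transformations they form a finite list of cylinders [3, 20]. For $n=2$ we have $\mathcal I=\mathrm S\cup\triangle_1$. Del Pia and Weismantel [14] proved that $\mathcal I$ has finite rank, and Del Pia [13] determined which sets are needed to derive a given inequality. These results give no bound that is uniform over the instances.

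For pure integer programs, split rank is at most two in the plane [7] and unbounded in dimension three [10]. Bhardwaj and Narayanan [8, 9] recently bounded it by a polynomial in the input length. A bound in terms of the dimension alone holds when there is no integer point [11]. For general mixed integer instances, we know of no earlier data-independent bound, except for families that already give the hull in one round.

### 1.3 The main results

We say that *$N$ disjunctions suffice* for $\mathcal L$ if, for every instance $P$ and every $w\notin P_I$, there are $L_1,\dots,L_N\in\mathcal L$ with $w\notin(\cdots(P_{L_1})_{L_2}\cdots)_{L_N}$. Every instance then has rank at most $N$.

**Theorem 1.1.** *Let $n=2$, and let $\mathcal L$ be one of $\triangle_2,\triangle_3,\square$. Then two disjunctions suffice for $\mathcal L$, and the largest rank of an instance is exactly 2.*

We say that $\mathcal L$ *covers* a set $U\subseteq\mathbb R^n$ if every compact subset of $U$ lies in the interior of some member of $\mathcal L$. Consider the following condition.

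**(C1)** $\mathcal L$ covers the interior of every integral lattice-free polytope.

**Theorem 1.2.** *Let $n$ be arbitrary, and suppose that $\rho[\mathcal L,\mathrm R]<\infty$. The following are equivalent:*

1. *$\mathcal L$ has finite rank;*
2. *$\mathcal L$ satisfies (C1);*
3. *$\mathcal L$ has bounded rank.*

*When they hold, $N$ disjunctions suffice for some $N$ that depends only on $n$ and $\rho[\mathcal L,\mathrm R]$.*

Thus a constant approximation factor on corner relaxations turns finite convergence into uniform convergence on all instances.

The proof uses only one consequence of $\rho<\infty$. All norms below are maximum norms unless marked otherwise. A *lattice projection* is an affine map $\pi:\mathbb R^d\to\mathbb R^k$ with $\pi(\mathbb Z^d)=\mathbb Z^k$. A *half-box of radius $\delta$* is a set

$$H(\pi,p,\delta):=\{x\in\mathbb R^n:\ \|\pi(x)\|<\delta,\ p^T\pi(x)>0\},$$

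where $\pi:\mathbb R^n\to\mathbb R^k$ is a lattice projection, $1\le k\le n$, and $p\in\mathbb R^k\setminus\{0\}$.

**(C2)** For some $\delta>0$, $\mathcal L$ covers every half-box of radius $\delta$.

**Theorem 1.3.** *If $\mathcal L$ satisfies (C1) and (C2), then $N$ disjunctions suffice for some $N$ that depends only on $n$ and $\delta$.*

Both conditions are necessary, except possibly for the uniformity of $\delta$.

**Theorem 1.4.**

1. *If $\mathcal L$ has finite rank, then it satisfies (C1).*
2. *If $\mathcal L$ has bounded rank, then for all $\pi$ and $p$ there is $\delta>0$ such that $\mathcal L$ covers $H(\pi,p,\delta)$.*

Part 1 is essentially due to [12, 13], and is included for completeness.

The closure of a half-box of radius 1 is lattice-free. Up to unimodular transformations it is determined by $k$ and the direction of $p$, so by at most $n-1$ real parameters.

**Corollary 1.5.**

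1. *The family consisting of $\mathcal I$ and the closures of the half-boxes of radius 1 has bounded rank.*
2. *Let $n\ge2$. A family consisting of finitely many cylinders, up to unimodular transformations, does not have bounded rank. This applies to $\mathcal I$ and to every finite list of maximal lattice-free sets.*

Finally, let $\phi(n)$ be the least $i$ such that every integral lattice-free polytope in $\mathbb R^n$ lies in a member of $\mathcal L_i$.

**Corollary 1.6.** *Let $n,i\ge2$. If $i\ge\phi(n)$, then $\mathcal L_i$ has bounded rank. If $i<\phi(n)$, then some rational polytope has infinite rank. Moreover, $2^{n-1}<\phi(n)<2^n$, $\phi(2)=3$ and $\phi(3)=6$.*

Table 1 summarizes the case $n=2$.

| | $\mathrm S$ | $\triangle_1$ | $\mathrm S\cup\triangle_1$ | $\triangle_2$ | $\triangle_3$ | $\square$ |
|---|---|---|---|---|---|---|
| $\rho[\,\cdot\,,\mathrm R]$ | $\infty$ | $\infty$ | $\infty$ | $\le1.5$ | $\le1.5$ | $\le1.5$ |
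| Worst-case rank | $\infty$ | $\infty$ | finite on rational polytopes, but unbounded | 2 | 2 | 2 |

*Table 1: Strength and rank of the planar families.*

### 1.4 Organization of the paper

Section 2 restates the problem in terms of concave functions. Section 3 proves Theorem 1.1. Sections 4 and 5 prove Theorem 1.3, of which Corollary 1.5(1) is a special case. Section 6 deduces Theorem 1.2 and Corollary 1.6. Section 7 proves Theorem 1.4 and Corollary 1.5(2), independently of the other sections.

Assuming these results, we check the entries of Table 1 that are not quoted from [4, 6]. The family $\mathrm S$ fails (C1) because a Type 1 triangle has lattice width 2. The family $\triangle_1$ fails (C1) because its members have smaller area than $[0,3]\times[0,1]$. The family $\mathrm S\cup\triangle_1$ has finite rank by [14], but not bounded rank by Corollary 1.5(2). Its value of $\rho$ is therefore infinite by Theorem 1.2. The last three ranks are given by Theorem 1.1.

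## 2 Expressing rank through concave functions

Let $\mathcal H_d$ be the set of concave functions $h:\mathbb R^d\to\mathbb R$ all of whose superlevel sets $\{h\ge t\}$ are bounded.

Fix $\mathcal L$. An affine function $m$ is a *step* for a concave function $h:\mathbb R^n\to\mathbb R$ if $\{h>m\}$ is bounded and covered by $\mathcal L$. Taking the step replaces $h$ by $\min\{h,m\}$. An affine function $m$ can be *derived from $h$ in $N$ steps* if at most $N$ successive steps produce a function $h'\le m$.

**Remark 2.1.** *A step for $h$ is a step for every concave $h'\le h$, so derivations can be concatenated. A derivation remains one if all its functions are multiplied by the same positive number, or if the same affine function is added to all of them.*

**Proposition 2.2.** *Suppose that $0$ can be derived in $N$ steps from every $h\in\mathcal H_n$ that is nonpositive on $\mathbb Z^n$. Then $N$ disjunctions suffice for $\mathcal L$.*

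*Proof.* Let $w\in P\setminus P_I$. There is an affine function $a$ such that $a(w)>0$, $a\le0$ on $P_I$, and all sets $P\cap\{a\ge t\}$ are compact. For compact $P$ this is strict separation. For a pointed rational polyhedron, $P_I$ is empty or a polyhedron with the same recession cone as $P$ [19]. In that case we perturb a strictly separating function so that it strictly decreases along every nonzero recession direction of $P$.

Choose $\eta>0$ with $(N+1)\eta<a(w)$, and let $v(x):=\sup\{a(x,s):(x,s)\in P\}$. This function is concave, has compact superlevel sets, and is nonpositive on $\mathbb Z^n$. Hence $v(x)\le A-B\|x\|$ for some $A,B>0$, and $v$ is the infimum of its affine majorants.

For each of the finitely many $z\in\mathbb Z^n$ with $A-B\|z\|>0$, choose an affine $\ell_z\ge v$ with $\ell_z(z)\le\eta$. Let $h_0$ be the minimum of $A-B\|x\|$ and the functions $\ell_z-\eta$. Then $h_0\in\mathcal H_n$, $h_0\le0$ on $\mathbb Z^n$, and $a(x,s)\le h_0(x)+\eta$ on $P_0:=P$.

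Let $m_1,\dots,m_N$ be steps that derive $0$ from $h_0$, and put $h_i:=\min\{h_{i-1},m_i\}$. Suppose that $a\le h_{i-1}+i\eta$ on $P_{i-1}$. The compact set $\{h_{i-1}\ge m_i+\eta\}$ lies in $\operatorname{int}L_i$ for some $L_i\in\mathcal L$. So $a\le m_i+(i+1)\eta$ holds at all points of $P_{i-1}$ with $x\notin\operatorname{int}L_i$, and hence on $P_i:=(P_{i-1})_{L_i}$. Thus $a\le h_i+(i+1)\eta$ on $P_i$. Since $h_N\le0$, we get $w\notin P_N$. □

In suitable unimodular coordinates, a lattice projection $y:\mathbb R^d\to\mathbb R^k$ is the projection onto the first $k$ coordinates. We may therefore identify $W=\{y=0\}$ and its integer points with $\mathbb R^{d-k}$ and $\mathbb Z^{d-k}$. Every lattice projection $\pi$ of $W$ extends to $\mathbb R^d$ so that $(y,\pi)$ is a lattice projection. Then $(y,\pi-Ey)$ is also one, for every integer matrix $E$. We allow $k=0$, in which case $W=\mathbb R^d$ and $\|y\|=0$.

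We use the *flatness theorem* [17] in the following form. There are constants $w_1\le w_2\le\cdots$ such that every nonempty compact convex $K\subseteq\mathbb R^d$ without integer points admits a lattice projection $u:\mathbb R^d\to\mathbb R$ whose *width* $\max_Ku-\min_Ku$ is at most $w_d$.

A direction in which a section is flat need not extend to a direction in which the whole set is flat. The next lemma obtains such an extension after tilting the function.

**Lemma 2.3.** *Let $K$ be $\mathbb R^d$ or a nonempty compact convex subset of it, and let $g:K\to\mathbb R$ be continuous and concave. Let $(y,\pi):\mathbb R^d\to\mathbb R^k\times\mathbb R^r$ be a lattice projection with $r\ge1$, and let $a\in\mathbb R^r$ and $R>0$. Suppose that*

$$\|\pi-a\|\le R(2-g)\quad\text{on }K\cap\{y=0\}.$$

*Then there are $\beta\in\mathbb R^k$ and an integer matrix $E$ such that $\tilde g:=g-\beta^Ty$ satisfies*

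$$\tilde g\le3\quad\text{and}\quad\|\pi-Ey-a\|\le rR(3-\tilde g)+k\|y\|\qquad\text{on }K.$$

*Proof.* Fix $i\in[r]:=\{1,\dots,r\}$ and a sign. Let $G(v)$ be the supremum of $g\pm(\pi_i-a_i)/R$ over $K\cap\{y=v\}$. Then $G$ is concave and $G(0)\le2$. It is finite everywhere if $K=\mathbb R^d$, and upper semicontinuous with compact domain otherwise. In both cases it has an affine majorant whose value at $0$ is at most 3. So there are vectors $\beta_i^\pm$ with

$$g\pm(\pi_i-a_i)/R-(\beta_i^\pm)^Ty\le3\quad\text{on }K.$$

Put $\beta_i:=(\beta_i^++\beta_i^-)/2$ and $e_i:=R(\beta_i^+-\beta_i^-)/2$. The two inequalities say that

$$g-\beta_i^Ty+|\pi_i-e_i^Ty-a_i|/R\le3 .$$

Average over $i$, and let $\beta$ be the average of the $\beta_i$. This gives $\tilde g\le3$ and $|\pi_i-e_i^Ty-a_i|\le rR(3-\tilde g)$ for all $i$. Round the vectors $e_i$ to obtain the rows of $E$. □

## 3 Upper bound for two integer variables

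For $\alpha,\beta>0$, define

$$T(\alpha,\beta):=\{x\in\mathbb R^2:\ x_1+\alpha x_2\ge0,\ \ 1-x_1+\beta x_2\ge0,\ \ x_2\le1\}.$$

Its first two edges pass through $(0,0)$ and $(1,0)$, and the third contains $(0,1)$ and $(1,1)$. All its points with $x_2<0$ satisfy $0<x_1<1$. Hence it is a Type 2 triangle.

**Remark 3.1.** *Each of $\triangle_2,\triangle_3,\square$ covers the interior of every split, Type 1 triangle and Type 2 triangle.*

For $\triangle_2$, consider $T(\alpha,\alpha)$ as $\alpha\to\infty$ and $T(\alpha,1)$ as $\alpha\to0$. For the other two families, use [4, Remarks 2.2 and 2.3]: for every $\epsilon>0$, a Type 2 triangle lies in the $\epsilon$-neighborhood of a member of $\triangle_3$, and in that of a member of $\square$.

*Proof of Theorem 1.1.* For a corner relaxation and a bounded $L$, the set $P_L$ is given by the intersection cut if $f\in\operatorname{int}L$, and equals $P$ otherwise. Since $\rho[\mathcal L,\mathrm R]\ge1.125$ [4], one round is not always enough.

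For the upper bound we use Proposition 2.2. Let $h\in\mathcal H_2$ be nonpositive on $\mathbb Z^2$. We may assume that $\{h>0\}$ is nonempty. It lies in the interior of a maximal lattice-free set $B$. If $B$ is a split or a triangle of Type 1 or 2, then $0$ is a step by Remark 3.1.

Otherwise, consider the line through the $i$th edge of $B$. Since $h\le0$ on this line, the Hahn–Banach theorem gives an affine $\ell_i\ge h$ that vanishes on it. This function is positive on $\operatorname{int}B$, because $h$ is positive somewhere there.

**Case 1: $B$ is a quadrilateral.** We may assume that its integer points are the vertices of the unit square. Then

$$\begin{aligned}
\ell_1&=a_1x_1+b_1x_2, & \ell_2&=a_2(1-x_1)+b_2x_2,\\
\ell_3&=a_3x_1+b_3(1-x_2), & \ell_4&=a_4(1-x_1)+b_4(1-x_2),
\end{aligned}$$

with all eight coefficients positive. The symmetries of the square permute these coefficients transitively, so we may assume that $a_3$ is the smallest. Let

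$$\mu:=\frac{a_3a_4}{a_3+a_4}<\min\{b_1,b_2\},\qquad m:=\mu x_2 .$$

All four functions $\ell_i-m$ are positive on $\{h>m\}$, and

$$\frac{\ell_3-m}{a_3}+\frac{\ell_4-m}{a_4}=\Big(1+\frac{b_3}{a_3}+\frac{b_4}{a_4}\Big)(1-x_2).$$

Hence $\{h>m\}\subseteq\operatorname{int}T\big(\frac{b_1-\mu}{a_1},\frac{b_2-\mu}{a_2}\big)$, and $m$ is a step.

Where $\min\{h,m\}>0$, the functions $x_2,\ell_3,\ell_4$ are positive. These three inequalities define the interior of $T(b_3/a_3,b_4/a_4)$ in the coordinates $(x_1,1-x_2)$. This is one of the fixed triangles of [4]. Thus $0$ is a second step.

**Case 2: $B$ is a Type 3 triangle.** Let $p_1,p_2,p_3$ be its integer points, and let $\lambda_1,\lambda_2,\lambda_3$ be the corresponding barycentric coordinates. Any two of the $\lambda_i$ are unimodular coordinates. With indices modulo 3,

$$\ell_i=a_i\lambda_{i+1}+b_i\lambda_{i-1},\qquad a_i,b_i>0.$$

Put $c_i:=a_i-b_i$. The integer point $p_{k-1}+p_{k+1}-p_k$ is outside $B$. At this point $\ell_{k-1},\ell_k,\ell_{k+1}$ take the values $-c_{k-1}$, $a_k+b_k$, $c_{k+1}$. So $c_{k-1}\le0$ implies $c_{k+1}<0$. It follows that the $c_i$ are all positive or all negative.

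After reversing and rotating the labels if necessary, we may assume that all $c_i$ are positive and that $c_3\le c_2$. Use the coordinates $x_1=\lambda_2$, $x_2=\lambda_3$, and let

$$\mu:=\frac{b_1c_3}{a_1+c_3}<\min\{b_1,c_2\},\qquad m:=\mu x_2 .$$

Direct substitution gives

$$\begin{aligned}
\ell_1-m&=a_1x_1+(b_1-\mu)x_2,\\
\ell_2-m&=b_2(1-x_1)+(c_2-\mu)x_2,\\
c_3(\ell_1-m)+a_1(\ell_3-m)&=a_1a_3(1-x_2).
\end{aligned}$$

Hence $\{h>m\}\subseteq\operatorname{int}T\big(\frac{b_1-\mu}{a_1},\frac{c_2-\mu}{b_2}\big)$, and $m$ is a step.

Now use the coordinates $x_1'=\lambda_1$, $x_2'=1-\lambda_3$. We have

$$\ell_3=c_3x_1'+b_3x_2',\qquad \ell_1+c_1=a_1(1-x_1')+c_1x_2',\qquad m=\mu(1-x_2').$$

So $\{\min\{h,m\}>0\}\subseteq\operatorname{int}T(b_3/c_3,c_1/a_1)$ in these coordinates, and $0$ is a second step. □

## 4 Upper bound for inequalities with slack

In this section and the next, $\mathcal L$ satisfies (C1) and (C2). By decreasing $\delta$ we may assume that $\delta\le1/9$.

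**Proposition 4.1.** *Let $h\in\mathcal H_n$, $\sigma>0$ and $\Lambda\ge1$. Suppose that $h\le\Lambda\sigma$ on $\mathbb R^n$ and $h\le-\sigma$ on $\mathbb Z^n$. Then $0$ can be derived from $h$ in a number of steps that depends only on $n$, $\delta$ and $\Lambda$.*

The proof removes lattice layers one at a time, following the argument of Cook, Coullard and Turán [11] for polytopes without integer points. In our setting each cut can only be imposed approximately. Reducing the violation by a fixed factor is also the strategy of [8, 9] for split cuts.

Call a compact convex set $C\subseteq\mathbb R^d$ *$\epsilon$-thin* if it is empty, or if for some lattice projection $\pi$ the set $\pi(C)$ has diameter less than $\epsilon$ and contains no integer point.

**Remark 4.2.** *The family $\mathcal L$ covers $\pi^{-1}(\operatorname{int}Q)$ for every lattice projection $\pi:\mathbb R^n\to\mathbb R^r$ and every integral lattice-free polytope $Q\subseteq\mathbb R^r$. It also covers every $\delta$-thin set.*

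*Proof.* For the first statement, apply (C1) to $Q\times[-t,t]^{n-r}$ for large integers $t$.

Let $C$ be nonempty and $\delta$-thin, with projection $\pi$. If some interval $\pi_i(C)$ contains no integer, the first statement applies with $Q$ a unit interval. Otherwise there is an integer vector $z$ with $\|\pi-z\|<\delta$ on $C$. Separating $z$ from $\pi(C)$ shows that $C$ lies in a half-box $H(\pi-z,p,\delta)$. □

Let $K\subseteq\mathbb R^d$ be compact and convex. An *$\epsilon$-move* on $K$ is an affine function $\varphi$ such that $\varphi\le1$ on $K$ and the *cap* $K\cap\{\varphi\ge0\}$ is $\epsilon$-thin. The move replaces $K$ by $K\cap\{\varphi\le6^{-d}\}$. A move on $K$ is also a move on each compact convex subset of $K$.

**Lemma 4.3.** *For all $d\ge0$ and $0<\epsilon\le1$ there is $M(d,\epsilon)$ such that every compact convex $K\subseteq\mathbb R^d$ without integer points can be made empty by at most $M(d,\epsilon)$ $\epsilon$-moves.*

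*Proof.* We use induction on $d$. For $d=0$ the set $K$ is empty. Let $d\ge1$, and put $\gamma:=\epsilon/5$ and $\epsilon':=\epsilon/(24d)$.

**Claim.** *Let $y:\mathbb R^d\to\mathbb R$ be a lattice projection with $y\le\gamma$ on $K$, and let $W:=\{y=0\}$. For every $\epsilon'$-move on $K\cap W$ within $W$, there is an $\epsilon$-move on $K$ that removes at least the same points of $W$.*

*Proof of claim.* Let $\psi$ be the given move. We may assume that it removes some point. After scaling it up, we may also assume that its maximum over $K\cap W$ is 1, attained at $x^0$. Let $\pi$ be the projection showing that its cap is thin, and put $a:=\pi(x^0)$. Then

$$\|\pi-a\|\le\epsilon'(2-\psi)\quad\text{on }K\cap W.$$

This is clear on the cap. If $\psi(x)<0$, it holds because $x^0+(x-x^0)/(1-\psi(x))$ belongs to the cap.

Extend $\psi$ and $\pi$ to $\mathbb R^d$. Lemma 2.3 gives an affine extension $\tilde\psi$ of $\psi$ and an integer matrix $E$ such that

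$$\tilde\psi\le3,\qquad\|\pi-Ey-a\|\le d\epsilon'(3-\tilde\psi)+|y|\qquad\text{on }K.$$

Let $\varphi:=(\tilde\psi+3y/\gamma)/6$. Then $\varphi\le1$ on $K$. On the cap $C$ of $\varphi$ we have $|y|\le\gamma$ and $\tilde\psi\ge-3$, and so $\|\pi-Ey-a\|\le6d\epsilon'+\gamma<\epsilon/2$.

Thus the image of $C$ under $(y,\pi-Ey)$ has diameter less than $\epsilon$. An integer point of this image would come from $C\cap W$, which is the cap of $\psi$. So there is no such point, and $\varphi$ is an $\epsilon$-move. As $\varphi=\psi/6$ on $W$, it removes the required points. ◇

By the flatness theorem, some lattice projection $y:\mathbb R^d\to\mathbb R$ has width at most $w_d$ on $K$. We proceed in phases. Let $t$ be the maximum of $y$ over the current set at the start of a phase.

The interval $[t-\gamma,t]$ contains at most one integer. If it contains an integer $j$, apply the induction hypothesis and the Claim to $y-j$. After at most $M(d-1,\epsilon')$ moves, the current set misses $\{y=j\}$.

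In either case $(y-t+\gamma)/\gamma$ is now an $\epsilon$-move, since the projection $y$ shows that its cap is thin. After this move, $y\le t-5\gamma/6$ on the current set. So the set is empty after at most $1+2w_d/\gamma$ phases. □

*Proof of Proposition 4.1.* Let $M:=M(n,\delta)$, $\theta_0:=1/2$ and $\theta_i:=6^{-n}\theta_{i-1}/2$. It suffices to prove the following statement:

> if $g\in\mathcal H_n$, $g\le1$ on $\mathbb R^n$ and $g\le0$ on $\mathbb Z^n$, then the constant $1-\theta_M$ can be derived from $g$ in $M$ steps.

Indeed, repeated use of this statement, with rescaling, lowers the upper bound on $h+\sigma$ from $(\Lambda+1)\sigma$ to $\sigma$.

Apply Lemma 4.3 to $K_0:=\{g\ge1/2\}$. It gives $\delta$-moves $\varphi_1,\dots,\varphi_l$, with $l\le M$, that produce sets $K_1,\dots,K_l=\emptyset$. Starting from $g_0:=g$, we obtain $g_i$ from $g_{i-1}$ by at most one step so that

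$$\{g_i\ge1-\theta_i\}\subseteq K_i. \tag{2}$$

For $i=l$ this proves the statement.

If $\varphi_i<0$ on $\{g_{i-1}\ge1-\theta_i\}$, take $g_i:=g_{i-1}$. Otherwise choose $x^0$ with $g_{i-1}(x^0)\ge1-\theta_i$ and $\varphi_i(x^0)\ge0$. Put $\kappa:=\theta_{i-1}-\theta_i$ and $m:=1-\kappa\varphi_i$.

We show that $\{g_{i-1}>m\}$ lies in the cap $K_{i-1}\cap\{\varphi_i\ge0\}$. Let $g_{i-1}(x)>m(x)$. Then $\varphi_i(x)>0$, since $g_{i-1}\le1$. Suppose that $x\notin K_{i-1}$, so that $b:=1-g_{i-1}(x)>\theta_{i-1}$. By concavity, the point $x':=x^0+(\kappa/b)(x-x^0)$ satisfies

$$1-g_{i-1}(x')\le\theta_i+\kappa=\theta_{i-1}.$$

So $x'\in K_{i-1}$, and $(\kappa/b)\varphi_i(x)\le\varphi_i(x')\le1$. This gives $m(x)\ge1-b=g_{i-1}(x)$, a contradiction.

By Remark 4.2, $m$ is a step. Put $g_i:=\min\{g_{i-1},m\}$. Where $g_i\ge1-\theta_i$ we have $\varphi_i\le\theta_i/\kappa\le6^{-n}$, which proves (2). □

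## 5 Upper bound in every dimension

Del Pia and Weismantel [14] tilt a valid inequality around the faces of its contact set, and finish with an integral lattice-free polyhedron. We follow that plan. The obstacle to a uniform bound is that nearly tight integer points can force the tilts to be arbitrarily small. The next lemma removes this obstacle by enclosing all nearly tight points in a cylinder from a finite list. It is similar in spirit to the projection theorem of Nill and Ziegler [20].

**Lemma 5.1.** *There is $R=R(n)\ge1$ with the following property. Let $1\le d\le n$, and let $h\in\mathcal H_d$ have maximum 1 and be nonpositive on $\mathbb Z^d$. Then there are a lattice projection $\pi:\mathbb R^d\to\mathbb R^r$ with $r\ge1$, and an integral lattice-free polytope $Q\subseteq[-R,R]^r$, such that*

1. *$\|\pi\|\le R(2-h)$ on $\mathbb R^d$;*
2. *$\pi(z)\in Q$ for every $z\in\mathbb Z^d$ with $h(z)\ge-1/R$.*

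*Proof.* Let $h(f)=1$. Call a lattice projection $\pi$ *$D$-bounded* if $\|\pi\|\le D(2-h)$.

For every $x$, concavity shows that $f+(x-f)/(2(2-h(x)))$ lies in $\{h\ge1/2\}$. Hence a lattice projection $u:\mathbb R^d\to\mathbb R$ of width at most $\omega$ on $\{h\ge1/2\}$ becomes $(2\omega+1)$-bounded after subtracting an integer. In particular, the flatness theorem gives a $(2w_d+1)$-bounded projection onto $\mathbb R$.

**Claim.** *For every $D\ge1$ there are $\theta\in(0,1/2]$ and $D'$, depending only on $d$ and $D$, with the following property. Let $\pi:\mathbb R^d\to\mathbb R^r$ be $D$-bounded, with $r\ge1$, and suppose that*

$$Q:=\operatorname{conv}\{\pi(z):z\in\mathbb Z^d,\ h(z)\ge-\theta\}$$

*has an integer point $q$ in its interior. Then $r<d$, and there is a $D'$-bounded lattice projection onto $\mathbb R^{r+1}$.*

*Proof of claim.* For any $\theta\le 1$, the polytope $Q$ is one of the finitely many integral polytopes in $[-3D,3D]^r$. So there is $\kappa\in(0,1]$, depending only on $d$ and $D$, such that $q+[-2\kappa,2\kappa]^r\subseteq Q$. Put $t:=\kappa/(12D)$ and $\theta:=t/2$.

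The compact convex set $K:=\{h\ge\theta\}$ contains no integer point, and $\|\pi-q\|\le5D$ on it. We show that

$$q+[-\kappa,\kappa]^r\subseteq\pi(K). \tag{3}$$

Let $\|v\|\le\kappa$ and $q':=(q+v-t\pi(f))/(1-t)$. Since $\|q-\pi(f)\|\le4D$, we have $\|q'-q\|\le2\kappa$, so $q'\in Q$. By concavity, $q'=\pi(x')$ for some $x'$ with $h(x')\ge-\theta$. The point $tf+(1-t)x'$ projects to $q+v$, and $h\ge t-\theta=\theta$ there. This proves (3).

Let $F:=\pi^{-1}(q)$. By (3), $K\cap F\ne\emptyset$. Hence $r<d$, since otherwise $F$ is an integer point. The flatness theorem gives a lattice projection $u:F\to\mathbb R$ and a number $b$ with $b\le u\le b+w_d$ on $K\cap F$. Extend $u$ so that $(\pi,u)$ is a lattice projection.

By (3), the concave function $v\mapsto\max\{u(x):x\in K,\ \pi(x)=q+v\}$ has a supergradient $p$ at $0$. Thus $\tilde u:=u-p^T(\pi-q)$ is at most $b+w_d$ on $K$.

For a lower bound, put $\tau:=\kappa/(5D)$. Given $x\in K$, use (3) to choose $x'\in K$ with $\pi(x')-q=-\tau(\pi(x)-q)$. Then $(\tau x+x')/(1+\tau)\in K\cap F$. So $\tau\tilde u(x)+\tilde u(x')\ge(1+\tau)b$, which gives $\tilde u(x)\ge b-w_d/\tau$.

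Round $p$ to an integer vector $p'$, and put $u':=u-p'^T(\pi-q)$. Then $(\pi,u')$ is a lattice projection. The width of $u'$ on $K\supseteq\{h\ge1/2\}$ is at most $w_d(1+1/\tau)+5dD$. The observation preceding the Claim completes its proof. ◇

Start with $r=1$ and apply the Claim as long as possible, which is at most $d-1$ times. We end with $\pi$, $D$ and $\theta$ for which $Q\subseteq[-3D,3D]^r$ has no interior integer point. Here $D$ and $1/\theta$ are bounded in terms of $d$.

If $Q$ is full-dimensional, we are done. Otherwise some lattice projection $\ell:\mathbb R^r\to\mathbb R$ vanishes on $Q$. Fix one such $\ell$ for each of the finitely many possible $Q$, including $Q=\emptyset$. Then replace $\pi$ by $\ell\circ\pi$ and $Q$ by $[0,1]$. In all cases (1) and (2) hold for a sufficiently large $R$ depending only on $n$. □

Theorem 1.3 follows from Proposition 2.2 and the case $k=0$ of the next result.

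**Proposition 5.2.** *For $0\le k\le n$ there is $N_k$, depending only on $n$, $k$ and $\delta$, with the following property. Let $y:\mathbb R^n\to\mathbb R^k$ be a lattice projection. Let $h\in\mathcal H_n$ be nonpositive on $\mathbb Z^n$, and suppose that $\{h>0\}\subseteq\{\|y\|<\delta\}$. Then $0$ can be derived from $h$ in $N_k$ steps.*

*Proof.* We use downward induction on $k$. Let $W:=\{y=0\}$. We first observe the following.

$(\ast)$ *If $h'\le h$ is concave, $t\ge0$, and $h'\le t$ on $W$, then the constant $t$ is a step for $h'$.*

Indeed, $\{h'>t\}$ is bounded and convex, lies in $\{\|y\|<\delta\}$, and misses $W$. If $k=0$ it is empty. Otherwise, by separation, each of its compact subsets lies in a half-box $H(y,p,\delta)$.

Let $\mu:=\max_Wh$. If $\mu\le0$, then $(\ast)$ finishes the proof. This includes the case $k=n$, where $W$ is an integer point. So assume that $k<n$ and, after scaling, that $\mu=1$. By $(\ast)$, one step allows us to assume that $h\le1$ on $\mathbb R^n$.

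**Tilting away from $W$.** Let $f\in W$ satisfy $h(f)=1$. We have

$$h+\|y\|/\delta\le2\quad\text{on }\mathbb R^n. \tag{4}$$

This is clear where $\|y\|\le\delta$. If $\|y(x)\|>\delta$, then $h\le0$ at the point of the segment $[f,x]$ where $\|y\|=\delta$. Concavity then gives $h(x)\le1-\|y(x)\|/\delta$.

Apply Lemma 5.1 to the restriction of $h$ to $W$, obtaining $\pi$ and $Q$. Extend $\pi$ to $\mathbb R^n$ and apply Lemma 2.3 with $K=\mathbb R^n$ and $a=0$. After renaming $\pi-Ey$ as $\pi$, the pair $(y,\pi)$ is a lattice projection, and

$$h-\beta^Ty+\frac{\|\pi\|}{nR}-\|y\|\le3 .$$

Put $g:=h-\beta^Ty/2$. Averaging the last inequality with (4), and using $\delta\le1/9$, gives

$$g+\frac{\|\pi\|}{2nR}+4\|y\|\le3\quad\text{on }\mathbb R^n. \tag{5}$$

**Tilting around the facets of $Q$.** Write $\pi^{-1}(Q)=\{\lambda_j\ge0,\ j\in[J]\}$, where each $\lambda_j$ is a primitive integral facet inequality of $Q$ composed with $\pi$. Each $y^j:=(y,\lambda_j)$ is a lattice projection onto $\mathbb R^{k+1}$. Since $Q$ comes from a finite list, there is $A=A(n)\ge1$ with $J\le A$ and $|\lambda_j|\le A(1+\|\pi\|)$.

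Put $\epsilon:=1/(8nAR^2)$. For $0\le t\le2\epsilon$, inequality (5) gives

$$g-t\lambda_j+\epsilon\|y\|\ \le\ \tfrac72\,(1-\|y\|)-\frac{\|\pi\|}{4nR}\quad\text{on }\mathbb R^n. \tag{6}$$

We claim that the left side of (6) is nonpositive at every $z\in\mathbb Z^n$. If $z\notin W$, then $\|y(z)\|\ge1$ and (6) applies. If $z\in W$, the left side equals $h(z)-t\lambda_j(z)$, which is nonpositive when $\pi(z)\in Q$. In the remaining case Lemma 5.1 gives $h(z)<-1/R$ and

$$1+\|\pi(z)\|\le R(3-h(z))\le-4R^2h(z).$$

So $t|\lambda_j(z)|\le-8\epsilon AR^2h(z)\le-h(z)$, and the claim follows.

Let $g_j:=g-\epsilon\lambda_j$. The function $g_j+\epsilon\|y^j\|$ is at most the larger of the left sides of (6) for $t=0$ and $t=2\epsilon$. Consider the $2(k+1)$ affine functions

$$m=\epsilon(\delta\pm y^j_i),\qquad i\in[k+1].$$

For each of them, $g_j-m\le4$ on $\mathbb R^n$ and $g_j-m\le-\epsilon\delta$ on $\mathbb Z^n$.

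The functions $g$, $g_j$ and $g_j-m$ belong to $\mathcal H_n$. To see this, note that $(y,\pi)$ is bounded on their superlevel sets by (6), and that each differs from $h$ by an affine function of $(y,\pi)$.

Proposition 4.1 now derives each $m$ from $g_j$ in $N'$ steps, where $N'$ depends only on $n$ and $\delta$. The resulting function is at most $\epsilon(\delta-\|y^j\|)$, so it is positive only where $\|y^j\|<\delta$. It lies in $\mathcal H_n$ and is nonpositive on $\mathbb Z^n$. By induction, $N_{k+1}$ further steps derive $0$. In terms of $h$, we have derived $\beta^Ty/2+\epsilon\lambda_j$.

**The last two steps.** Do this for every $j\in[J]$, and let $h'\le h$ be the result. The set $\{h'>\beta^Ty/2\}$ lies in $\pi^{-1}(\operatorname{int}Q)$, and it is bounded because $g\in\mathcal H_n$. By Remark 4.2, $\beta^Ty/2$ is a step. After this step the function is nonpositive on $W$, so $0$ is a step by $(\ast)$.

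We may therefore take $N_k=3+\lceil A\rceil(2nN'+N_{k+1})$. □

## 6 Families with a constant approximation factor

The next proof uses the "one-for-all" principle of [1]: if a closure approximates a cut, then so does a single member of the family.

**Lemma 6.1.** *If $\rho:=\rho[\mathcal L,\mathrm R]<\infty$, then $\mathcal L$ satisfies (C2) with $1/\delta=(n+1)2^{n+1}\rho$.*

*Proof.* Put $v:=(n+1)2^n$ and $c:=2v\rho=1/\delta$. Let $C$ be a compact subset of $H(\pi,p,\delta)$. Choose unimodular coordinates in which $\pi$ consists of the first $k$ coordinates. For large $t$, the polytope

$$B:=\big([-1,1]^k\times[-t,t]^{n-k}\big)\cap\{p^T\pi\ge0\}$$

contains $cC$ in its interior. It is lattice-free. Each of its vertices is a vertex of the box or the crossing point of an edge of the box with $\{p^T\pi=0\}$, so there are at most $v$ of them.

Choose a rational $f\in\operatorname{int}B$ so close to $0$ that $f+c(C-f)\subseteq\operatorname{int}B$. Move the vertices of $B$ slightly, to rational points $f+r^j$ of $B$. We do this so that their convex hull $B'$ still contains $f$ and $f+c(C-f)$ in its interior. Let $\Gamma$ consist of the vectors $r^j$.

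Since $B'$ is lattice-free, $\sum_js_j\ge1$ is valid for $\mathrm R(f;\Gamma)$. Hence $\sum_js_j\ge1/\rho$ is valid for $\mathcal L(f;\Gamma)$. The point $(1/c,\dots,1/c)$ violates this inequality. So some $L\in\mathcal L$ with $f\in\operatorname{int}L$ satisfies $\sum_j\psi_L(r^j)<c$. Then $f+r^j/c\in\operatorname{int}L$ for all $j$, and

$$C\subseteq f+(B'-f)/c\subseteq\operatorname{int}L. \qquad\square$$

*Proof of Theorem 1.2.* Theorem 1.4(1) shows that (1) implies (2). Lemma 6.1 and Theorem 1.3 show that (2) implies (3), with the stated dependence of $N$. That (3) implies (1) is immediate. □

*Proof of Corollary 1.6.* We first bound $\phi(n)$ from below. Let

$$C:=\Big\{x\in\mathbb R^{n-1}:\sum_j\big|x_j-\tfrac12\big|\le\tfrac{n-1}2\Big\},\qquad G:=\operatorname{conv}\big((2C\times\{0\})\cup\{(0,\dots,0,2)\}\big).$$

The cross-polytope $C$ is lattice-free, and each of its $2^{n-1}$ facets has a $0/1$ point in its relative interior. The pyramid $G$ is integral. Its section at height 1 is $C$, so it is lattice-free. Its base has $(1,\dots,1,0)$ in its relative interior. Thus all $2^{n-1}+1$ facets of $G$ have integer points in their relative interiors. So $G$ is maximal, and $\phi(n)>2^{n-1}$.

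For the upper bound, let $G$ be any integral lattice-free polytope, and let $L\supseteq G$ be maximal lattice-free. We may assume that $L$ has $2^n$ facets. Choose integer points $p_1,\dots,p_{2^n}$ in their relative interiors. They represent all classes modulo 2, since two in the same class would have an integer midpoint in $\operatorname{int}L$.

There is no other integer point in $L$. Indeed, suppose that $z\in L$, $z\equiv p_j\pmod 2$ and $z\ne p_j$. Then $(z+p_j)/2$ is an integer point in the relative interior of facet $j$, so it is again congruent to $p_j$. This halving cannot go on forever.

Hence $G\subseteq D:=\operatorname{conv}\{p_j\}$. For each $j$ choose a nonconstant affine $\lambda_j$ that is nonnegative on $D$ and vanishes at $p_j$. Use the same function for all the points on one fixed facet of $D$. The polyhedron $\{\lambda_j\ge0\text{ for all }j\}$ contains $G$ and has fewer than $2^n$ facets. If it has interior integer points, let $z$ be one nearest to $D$. Then $z\notin D$, and $z\equiv p_j$ for some $j$. The point $(z+p_j)/2$ is a nearer interior integer point, a contradiction. So $\phi(n)<2^n$, and in particular $\phi(2)=3$.

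By [2, 3], every integral lattice-free polytope in $\mathbb R^3$ lies, up to unimodular transformations, in a split, a cylinder over a Type 1 triangle, or one of twelve integral maximal lattice-free polytopes. These have at most six facets, and one of them has six. So $\phi(3)=6$.

If $i\ge\phi(n)$, then $\mathcal L_i$ satisfies (C1). Also $i>2^{n-1}$, so $\rho[\mathcal L_i,\mathrm R]<\infty$ by [1, Theorem 2]. Theorem 1.2 gives bounded rank.

Conversely, suppose that $\mathcal L_i$ has finite rank. Let $G$ be an integral lattice-free polytope and $f\in\operatorname{int}G$. By Theorem 1.4(1), for every integer $t\ge2$ some lattice-free polyhedron $\{x:a_{jt}^T(x-f)\le1,\ j\in[i]\}$ contains $f+(1-1/t)(G-f)$. The vectors $a_{jt}$ are bounded, so along a subsequence they converge to vectors $a_j$. The limit polyhedron contains $G$. It is lattice-free, because $\max_ja_j^T(z-f)\ge1$ for all $z\in\mathbb Z^n$. Hence $i\ge\phi(n)$. □

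## 7 Lower bounds

*Proof of Theorem 1.4(1).* This is the argument of [12, 13]. Let $G$ be an integral lattice-free polytope, and suppose that a compact set $C\subseteq\operatorname{int}G$ lies in the interior of no member of $\mathcal L$. Take a rational $f\in\operatorname{int}G$, and let $P$ be the pyramid with base $G\times\{0\}$ and apex $(f,1)$. Then $P_I=G\times\{0\}$.

There is $\theta\in(0,1)$ such that $x'\in\theta x+(1-\theta)G$ for all $x,x'\in C\cup\{f\}$. Suppose that a convex set $K\supseteq P_I$ contains $(f,t)$ with $t>0$. Then it contains $C\times\{\theta t\}$. For each $L\in\mathcal L$, the set $K_L$ contains $P_I$ and some point of $C\times\{\theta t\}$, and therefore contains $(f,\theta^2t)$. So $(f,\theta^{2N})$ survives $N$ rounds, for every $N$. □

*Proof of Theorem 1.4(2).* Suppose that $\mathcal L$ covers $H(\pi,p,\delta)$ for no $\delta>0$. Choose unimodular coordinates $x=(u,v)$ with $u=\pi(x)$, and scale $p$ so that $\|p\|_1=1$. Given $N$, we construct a pointed rational polyhedron of rank greater than $N$.

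Put $\mu_i:=4^{-i}$ and $\delta_N:=\mu_N/4$. For $i=N,\dots,1$ in turn:

- let $r_i:=\min\{\delta_i,\mu_i/4\}$;
- choose a compact $D_i\subseteq H(\pi,p,r_i)$ that lies in the interior of no member of $\mathcal L$;
- let $\delta_{i-1}$ be the minimum of $p^Tu$ over $D_i$, so that $0<\delta_{i-1}\le\delta_i$.

Choose a rational $\epsilon>0$ so small that the norm $\nu(x):=\|u\|+\epsilon\|v\|$ is at most $2r_i$ on $D_i$ for all $i$. Choose a rational vector $q$ with $\|q-p/\delta_0\|_1\le1$. Define

$$P:=\{(x,s)\in\mathbb R^n\times\mathbb R:\ s\le1-\nu(x),\ \ s\le q^Tu\},$$

$$F(\mu,\delta):=\{(x,s):\ p^Tu\ge\delta,\ \ s\le\mu-2\nu(x)\}.$$

The inequality $s\le0$ is valid for $P_I$. This follows from the first constraint when $u\ne0$ and from the second when $u=0$. Also $(0,0)\in P_I$ and $F(\mu_0,\delta_0)\subseteq P$. The set $F(\mu_N,\delta_N)$ contains a point with $v=0$, $\|u\|=\delta_N$ and $s=\mu_N/2>0$. So it suffices to prove the following.

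**Claim.** *If a closed convex set $K$ contains $(0,0)$ and $F(\mu_{i-1},\delta_{i-1})$, then $K_L\supseteq F(\mu_i,\delta_i)$ for every $L\in\mathcal L$.*

*Proof of claim.* We first show that $K_L\supseteq F(0,\delta_{i-1})$. Let $(x,s)\in F(0,\delta_{i-1})$, with $x$ outside the recession cone of $L$. For large $t$ we have $t(x,s)\in K$ and $tx\notin L$. Since $(0,0)\in K_L$, it follows that $(x,s)\in K_L$. The recession cone of a lattice-free set has empty interior, so such points are dense in $F(0,\delta_{i-1})$. As $K_L$ is closed, the inclusion follows.

Next choose $x^1\in D_i\setminus\operatorname{int}L$. Then $(x^1,\mu_{i-1}-2\nu(x^1))\in K_L$. Let $x$ satisfy $p^Tu\ge\delta_i$, and put $x^2:=2x-x^1$. Its $u$-part satisfies $p^Tu^2\ge2\delta_i-r_i\ge\delta_{i-1}$. So $(x^2,s')\in K_L$ for all $s'\le-4\nu(x)-2\nu(x^1)$.

Taking midpoints, we get $(x,s)\in K_L$ for all

$$s\le\tfrac12\mu_{i-1}-2\nu(x^1)-2\nu(x).$$

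Since $\frac12\mu_{i-1}-2\nu(x^1)\ge2\mu_i-4r_i\ge\mu_i$, the Claim follows. ◇ □

*Proof of Corollary 1.5(2).* The members of the family have the form $\pi^{-1}(Q)$, where $\pi$ is a lattice projection and $Q$ belongs to a finite list of polytopes. The family is therefore countable. Only finitely many members contain a given ball, because only finitely many integral affine maps send that ball into $Q$.

Since $n\ge2$, we can choose $p\in\mathbb R^n\setminus\{0\}$ parallel to no facet normal of any member. Suppose that the family covers $U:=\{x:\|x\|<\delta,\ p^Tx>0\}$ for some $\delta>0$. Exhaust $U$ by an increasing sequence of compact sets that contain a common ball. By finiteness, a single member $L$ contains $U$. Then $0$ lies on a facet of $L$, and the normal of this facet must be parallel to $p$, a contradiction. Theorem 1.4(2) now shows that the rank is not bounded. □

## 8 Concluding remarks

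The authors of [4] recommended Type 2 triangles because they approximate the two-row hull and need few parameters. Theorem 1.1 shows that the gap they leave disappears in the second round. This holds for all instances with two integer variables, so bounds and other constraints that the corner relaxation drops may be kept.

In higher dimension, Theorem 1.2 shows that the one-round measure $\rho$ also controls exact convergence, provided the family covers the integral lattice-free polytopes. Corollary 1.5 shows that a finite list of cylinders is never enough for a uniform bound when $n\ge2$, and that $n-1$ real parameters are.

The bound in Theorem 1.3 is very large, and we make no claim about the cost of finding the disjunctions. Three questions remain open:

1. Is the rank of $\mathcal L_{\phi(n)}$ bounded by a polynomial in $n$?
2. Which condition, between (C2) and the conclusion of Theorem 1.4(2), characterizes bounded rank among families satisfying (C1)?
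3. What is $\phi(n)$ for $n\ge4$?
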